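# Multivariate Confidence Intervals for Smooth and Rough Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence area in the sense of Korpela, Oikarinen, Puolamäki and Ukkonen consists of $m$ intervals of least total length such that a random vector, with prescribed probability, violates at most $l$ of them. The $l$ violations are meant to make room for local anomalies. We ask how much of this room is left once the length has been minimized. For densely sampled Gaussian curves and small $l/m$ we find two opposite answers. If the paths have a Hölder continuous derivative and the law has full support, it is asymptotically optimal to take the best area for $l=0$ and shrink its $l$ widest intervals to points. In every optimal area an ordinary curve then already has $(1-o(1))l$ violations. If the paths are rough with index $H<1$, an ordinary curve has $o(l)$ violations, and the mean width falls by $(l/m)^{H+o(1)}$. In the Matérn family the change occurs at smoothness one.

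## 1 Introduction

A distribution over curves is often summarized by a band, that is, by one interval for each time point. If a curve must stay in the band at every time point, a short excursion is enough to make it an outlier. Korpela, Oikarinen, Puolamäki and Ukkonen [10] therefore let a curve violate up to $l$ of the $m$ intervals. Their problem ProbCI asks for the intervals of least total length that contain a random curve, in this relaxed sense, with probability $1-\alpha$.

The definition does not say what the violations are to be spent on. They can be kept for the occasional excursion. They can also be spent in advance: if $l$ intervals have width zero, then almost every curve violates these, and no tolerance remains for the others. The authors of [10] noticed such a solution for two independent uniform variables. They associated very narrow intervals with unstructured data or unusually high variances, and reported that real, correlated data often give intervals of similar width.

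This leads to the question studied here: *how many of its $l$ violations does an ordinary curve use in an optimal confidence area?* We show that correlation does not prevent the degenerate behavior, and that smoothness forces it. The two applications in [10] suggest two models with opposite answers. The following examples explain informally why.

### Example 1: regression curves.

A kernel regression estimate is commonly modeled as a smooth Gaussian curve. Near its highest point such a curve looks like a parabola. If we lower a smooth upper bound by $\delta$, a curve that used to touch it is now outside for a time of order $\sqrt\delta$. Tolerating a fraction $\beta=l/m$ of the time points thus lets us narrow the band by about $\beta^2$. Giving up $l$ intervals reduces the mean width by about $\beta$, which is much more.

There are many designs between these two, since an area may have notches of any depth at any set of positions. We prove that none of them improves on giving up intervals to first order.

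### Example 2: stock prices.

A simple model for a price series is Brownian motion. A Brownian path spends a time of order $\delta^2$ within $\delta$ of its maximum. The same tolerance now lets us narrow the band by about $\sqrt\beta$, so giving up intervals is a poor use of it. We prove that an optimal area leaves nearly all the tolerance of an ordinary curve unused.

### Contributions

The results hold as $\beta=l/m\to0$, uniformly in $l\ge1$ and $m$. We assume neither stationarity nor any symmetry or regularity of the intervals.

- For smooth Gaussian curves we determine the optimum of ProbCI to first order: the $l$ violations save the $l$ widest intervals. We show that every optimal area uses up the tolerance.
- For rough Gaussian curves we determine the exponent of the saving, and show that every optimal area preserves the tolerance.
- We deduce that an optimal area rejects a curve with a short added anomaly in the first case, and tolerates the anomaly in the second.

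Sec. 2 reviews related work and Sec. 3 gives the definitions. The results are stated in Sec. 4 and discussed in Sec. 5. The appendix contains the proofs.

## 2 Related work

For $l=0$ the problem is that of finding a minimum width envelope [9, 11]. The case $l>0$ was posed in [10]. Later work on these problems has concerned computation: Berg et al. [1] use constraint optimization, and Tatti [17] gives approximation algorithms for $l=0$. We are not aware of earlier results on the structure of the population optimum for $l>0$ beyond the uniform example in [10].

Bands of optimal average width for linear regression were studied by Naiman, under full coverage [14] and under a constraint on the expected covered measure [15]. Wolf and Wunderli [18] construct prediction regions that allow a given number of violations. Cai, Low and Ma [3] allow a small uncovered fraction in order to adapt to unknown smoothness. Full-coverage bands of varying width for smooth and rough functional data appear in [12, 19]. Our setting differs in that the violations are limited for each curve, while all $2m$ end points are optimized freely.

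Several ideas in the proofs are classical. Lemma 4.1 uses the approximation of a convex function by few tangents, as in Dudley [5]. Bounding an area by sweeping it with curves is the length–area method [6]. Lemma A.5 follows Maurey's use of the Prékopa–Leindler inequality [13]. That rough paths spend little time near any level is a principle from the theory of occupation densities [7]. Anti-concentration bounds are known for Gaussian maxima [4], order statistics [8], and gaps below the maximum [20]. We need a bound at the scale $\beta^H$ for gaps between intermediate order statistics under arbitrary means, and prove it in Lemma A.6.

## 3 Problem definition

A *curve* is an element of $C[0,1]$. It is observed at the points $t_j=j/m$, $j=1,\dots,m$, and we write $x_j=x(t_j)$. We fix $\alpha\in(0,1)$ and a Gaussian random curve $X$. The problem is invariant under subtracting the mean curve, so we take $X$ to be centered.

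**Definition 3.1.** An *area* $B$ is a sequence of closed bounded intervals $B_j=[a_j,b_j]$, $j=1,\dots,m$. Its *mean width* is $|B|=\frac1m\sum_j(b_j-a_j)$. The number of *violations* of a curve $x$ is
$$V(x\mid B)=\#\{j:x_j\notin B_j\}.$$
We write $x\in B$ if $V(x\mid B)=0$. The *envelope* $\operatorname{env}(\mathcal F)$ of a nonempty compact set $\mathcal F$ of curves is the smallest area containing all of them.

**Problem 3.1** (ProbCI [10]). Minimize $|B|$ subject to $\Pr[V(X\mid B)\le l]\ge1-\alpha$.

An area satisfying the constraint is *feasible*, and a curve with at most $l$ violations is an *inlier*. We denote the minimum by $A_l$. It is attained: take a minimizing sequence, pass to a subsequence along which each interval converges or escapes to infinity, replace the escaping intervals by points, and apply Fatou's lemma. A feasible area with $|B|\le A_0$ is called *admissible*.

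**Definition 3.2.** For $l\ge1$, the *usage* of a feasible area is
$$U(B)=\frac1l\,\mathbb E\big[V(X\mid B)\ \big|\ V(X\mid B)\le l\big]\in[0,1].$$

**Definition 3.3.** Let $B^0$ be an optimal area for $l=0$, and let $W_l$ be the average of its $l$ largest widths. The *deletion area* is obtained from $B^0$ by shrinking those $l$ intervals to points.

The deletion area is admissible and has mean width $A_0-\beta W_l$, where $\beta=l/m$. For the curves considered below its usage is $1$, since a point is violated almost surely.

Let $[x]_s=\sup_{t\ne t'}|x(t)-x(t')|/|t-t'|^s$. We use the Hölder norms
$$\|x\|_s=\|x\|_\infty+[x]_s\quad(0<s<1),\qquad \|x\|_s=\|x\|_\infty+\|x'\|_\infty+[x']_{s-1}\quad(1<s<2),$$
and put $\bar s=\min(s,1)$. The Cameron–Martin space (reproducing kernel Hilbert space) of $X$ is denoted by $\mathcal H$.

**Definition 3.4.** $X$ is *smooth* if $\|X\|_s<\infty$ almost surely for some $s\in(1,2)$, and every open ball of $C[0,1]$ has positive probability.

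**Definition 3.5.** Let $0<H<1$. $X$ is *$H$-rough* if the following hold for some constant $C$.

1. $\mathbb E(X(t)-X(t'))^2\le C|t-t'|^{2H}$ for all $t,t'$.
2. For every interval $J\subseteq[0,1]$ of length $h>0$ there is $\psi_J\in\mathcal H$ with $0\le\psi_J\le1$ and $\|\psi_J\|_{\mathcal H}\le Ch^{-H}$ that equals $1$ on $J$ and vanishes at distance at least $h$ from $J$.

For example, Brownian motion with an independent standard normal starting value is $\frac12$-rough. Its norm is given by $\|\psi\|_{\mathcal H}^2=\psi(0)^2+\int\psi'^2$, and trapezoids serve as the $\psi_J$. Corollary 4.3 gives more examples.

From now on $l\ge1$ and $\beta$ is sufficiently small. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $X$, $\alpha$ and other fixed parameters, but not on $m$, $l$ or $B$. All $o(\cdot)$ terms refer to $\beta\to0$ and are uniform in the same sense.

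## 4 Theoretical results

### 4.1 A bound for arbitrary data

We begin with a deterministic bound on the part of an envelope that an area can omit.

**Lemma 4.1.** *Let $\mathcal F$ be a nonempty compact set of curves, each satisfying $\|x\|_s\le K$ and $V(x\mid B)\le l$. Let $e_j$ be the length of $\operatorname{env}(\mathcal F)_j\setminus B_j$. Put $\theta=1/s$ if $s<1$, and $\theta=(s+1)/(2s)$ if $s>1$. Then, for all $\delta>0$,*
$$\#\{j:e_j>\delta\}\le Cl\,(K/\delta)^\theta,\qquad \frac1m\sum_je_j\le CK\beta^{\bar s},$$
*where $C$ depends only on $s$.*

The lemma also applies to a finite data set, as in the problem CombCI of [10]. If the data curves have $\|x\|_s\le K$ with $s>1$, then allowing $l$ violations reduces the optimal sum of widths by at most $CKl$, however large $m$ is.

### 4.2 Smooth curves

**Theorem 4.1.** *Let $X$ be smooth. Then $c\le W_l\le C$, and every admissible area satisfies*
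$$|B|\ \ge\ A_0-\beta W_l+c\beta\,\big(1-U(B)\big)-o(\beta).\tag{1}$$
*Consequently*
$$A_0-A_l=(1+o(1))\,\beta W_l,$$
*and $U(B)\to1$ for feasible areas with $|B|\le A_l+o(\beta)$.*

Thus the deletion area achieves asymptotically all of the possible saving, and any tolerance left unused costs width in proportion.

The proof compares $B$ with the envelope of its inliers. Shallow notches in this envelope contribute little, because $\theta<1$ in Lemma 4.1. Deep notches are counted by sweeping the envelope with inliers, each of which meets at most $l$ of them.

### 4.3 Rough curves

**Theorem 4.2.** *Let $X$ be $H$-rough. Then*
$$A_0-A_l=\beta^{H+o(1)},$$
*and $U(B)\to0$ for optimal areas.*

Here we show that an area with appreciable usage can be improved. Filling its deep notches costs about $\beta$ in mean width and raises the coverage by about $\beta^H$. The extra coverage can then be traded for width.

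### 4.4 Consequences

The first consequence concerns local anomalies, which were the reason for introducing $l$.

**Corollary 4.1.** *Fix $\varepsilon>0$, let $B$ be optimal, and let $r$ be an integer with $\varepsilon l\le r\le(1-\varepsilon)l$. Choose a block of $r$ consecutive positions uniformly and independently of $X$, and move the values of $X$ there outside their intervals. The resulting vector is an inlier with probability $o(1)$ if $X$ is smooth, and with probability $1-\alpha-o(1)$ or more if $X$ is $H$-rough.*

For smooth curves the degeneracy also shows in individual intervals.

**Corollary 4.2.** *Let $X$ be smooth, let $\alpha<1/2$, and let $B$ be feasible with $|B|\le A_l+o(\beta)$. Then at least $(1-o(1))l$ positions have $\Pr[X_j\in B_j]\le\frac12+o(1)$.*

The algorithm MI of [10] gives all intervals the same marginal coverage. In a feasible area this common value is at least $(1-\alpha)(1-\beta)$. By Corollary 4.2, for smooth curves and $\alpha<1/2$ such an area forgoes at least a fixed fraction of the possible saving.

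Finally, the two theorems cover a standard scale of models except for one point.

**Corollary 4.3.** *Let $X$ be the restriction of a stationary Gaussian process with a spectral density $f$ that is not almost everywhere zero. If $\int|\xi|^{2+\varepsilon}f(\xi)\,d\xi<\infty$ for some $\varepsilon>0$, then $X$ is smooth. For the Matérn density $f(\xi)\propto(\rho^2+\xi^2)^{-\nu-1/2}$, $\rho>0$, optimal areas satisfy*
$$U(B)\to\begin{cases}0&\text{if }0<\nu<1,\\1&\text{if }\nu>1.\end{cases}$$

The first statement includes white noise smoothed by a Gaussian kernel, the simplest model for Example 1.

## 5 Concluding remarks

Minimizing width and tolerating local anomalies are compatible aims for rough curves, but they conflict for smooth ones. For smooth curves, solving ProbCI more accurately can therefore make the area less useful. The full tolerance can be kept at a cost of only $O(\beta)$ in mean width, by fitting with $l=0$ and allowing $l$ violations when testing.

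Some questions remain. The proof of Theorem 4.1 uses compactness and gives no rate, so it does not say how small $\beta$ must be in a given application. Theorem 4.2 determines the saving only up to a factor $\beta^{o(1)}$. The Matérn case $\nu=1$ is covered by neither theorem.

## A Appendix

### A.1 Preliminaries

We write $P(B)=\Pr[X\in B]$ and $L=\log(1/\beta)$, and use the following standard facts [2, 16].

- **(F1)** If $\|X\|_s<\infty$ almost surely, then $\Pr[\|X\|_s>K]\le Ce^{-cK^2}$ (Fernique). By Kolmogorov's criterion this applies to an $H$-rough curve for every $s<H$.
- **(F2)** The support of $X$ is a closed linear subspace of $C[0,1]$.
- **(F3)** For nonzero $\psi\in\mathcal H$ we can write $X=Z\psi+X^\perp$, where $Z\sim N(0,\|\psi\|_{\mathcal H}^{-2})$ is independent of $X^\perp$. The density of $Z$ is at most $\|\psi\|_{\mathcal H}$.
- **(F4)** If nonnegative measurable functions on $\mathbb R^m$ satisfy $f(\frac{y+z}2)^2\ge f_1(y)f_2(z)$ for all $y,z$, then $(\int f)^2\ge\int f_1\int f_2$ (Prékopa–Leindler). Gaussian measures are log-concave, so $\log P(B)$ is concave in the end points of $B$.

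The variance of $X(t)$ is bounded away from zero. In the smooth case this follows from full support and continuity, and in the rough case from (F3) with $\psi_{[0,1]}\equiv1$. Hence the densities of the $X_j$ are bounded by a constant $\Lambda$. An interval of marginal probability at least $(1-\alpha)/2$ then has width at least $w_0=(1-\alpha)/(2\Lambda)$. In particular $A_0\ge w_0$ and $W_l\ge w_0$.

**Lemma A.1.** *Every area $B$ satisfies*
$$|B|\ge A_0-C\,(1-\alpha-P(B))_+,\qquad P(B)\le1-\alpha+C\,(|B|-A_0)_+.$$

*Proof.* Choose $R$ with $\Pr[\|X\|_\infty\le R]\ge1-\alpha/2$. Then $A_0\le2R$, so for the first inequality we may assume $(1-\alpha)/2\le P(B)<1-\alpha$. Put
$$\lambda=\frac{\log((1-\alpha)/P(B))}{\log((1-\alpha/2)/P(B))}\le C(1-\alpha-P(B)).$$
By (F4) the area $(1-\lambda)B+\lambda[-R,R]^m$ has probability at least $1-\alpha$. Hence $A_0\le|B|+2R\lambda$.

For the second inequality assume $P(B)>1-\alpha$, so that $|B|\ge A_0$. Let $p_0=\Pr[\|X\|_\infty\le w_0/4]$. This is positive by (F2), and less than $1-\alpha$. Put
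$$\lambda=\frac{\log(P(B)/(1-\alpha))}{\log(P(B)/p_0)}\ge c\,(P(B)-1+\alpha).$$
Mixing with $[-w_0/4,w_0/4]^m$ gives $A_0\le(1-\lambda)|B|+\lambda A_0/2$. Therefore $|B|-A_0\ge\lambda A_0/2$. ∎

### A.2 Proof of Lemma 4.1

Keeping only curves that attain the end points of the envelope, we may assume that $\mathcal F$ is finite. Let $q\ge1$ be an integer. We claim that there are at most $4q^{s\theta}$ curves of $\mathcal F$ whose pointwise maximum is within $4Kq^{-s}$ of the pointwise maximum of $\mathcal F$.

Cut $[0,1]$ into $q$ equal pieces. If $s<1$, select for each piece a curve that is highest at its left end. The error is at most $2Kq^{-s}$.

If $s>1$, replace each curve on a given piece by its tangent at the left end. This changes it by at most $Kq^{-s}$. For each $t$ in the piece let $\ell_t$ be a tangent that is highest at $t$. The slope of $\ell_t$ lies in $[-K,K]$ and is nondecreasing in $t$.

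Divide both the piece and $[-K,K]$ into $n=\lceil q^{(s-1)/2}\rceil$ equal parts. By monotonicity, the pairs $(t,\text{slope of }\ell_t)$ meet at most $2n$ of the resulting cells. Choose a point $t'$ for each such cell, and select the curve belonging to $\ell_{t'}$. For $t$ in the same cell,
$$\ell_t(t)-\ell_{t'}(t)\le\ell_t(t')-\ell_{t'}(t')+\frac{2K}{n}\cdot\frac1{qn}\le2Kq^{-s}.$$
The total error is at most $4Kq^{-s}$, and we have selected at most $2nq\le4q^{(s+1)/2}$ curves. This proves the claim. The same holds for minima.

As $e_j\le2K$, we may assume $\delta<2K$. Take $q=\lceil(8K/\delta)^{1/s}\rceil$. If $e_j>\delta$, the envelope extends more than $\delta/2$ above $b_j$ or below $a_j$, so a selected curve violates $B_j$. Each curve has at most $l$ violations, which gives the first bound. The second follows from
$$\frac1m\sum_je_j\le\int_0^{2K}\min\{1,C\beta(K/\delta)^\theta\}\,d\delta\le CK\beta^{\bar s}.\qquad∎$$

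### A.3 The envelope of the inliers

Fix $s$ with $\|X\|_s<\infty$ almost surely, and let $B$ be admissible. Put
$$E_K=\{x:V(x\mid B)\le l,\ \|x\|_s\le K\},\qquad B^K=\operatorname{env}(E_K).$$
The set $E_K$ is compact in $C[0,1]$, and it is nonempty for $K\ge K_0$, where $K_0\ge1$ is a constant.

We abbreviate $E'=E_L$ and $B'=B^L$. We write $B'_j=[a'_j,b'_j]$ and $w'_j=b'_j-a'_j$, and let $e_j$ be the length of $B'_j\setminus B_j$. By (F1),
$$\Pr[\|X\|_s>L]\le\beta^2,\qquad P(B')\ge\Pr[X\in E']\ge1-\alpha-\beta^2.\tag{2}$$

A family of vectors $\gamma\in\mathbb R^m$, with $m$ varying, is called *regular* if its entries are uniformly bounded and $|\gamma_i-\gamma_j|\le\omega(|t_i-t_j|)$ for a single function $\omega$ with $\omega(0+)=0$.

**Lemma A.2.** *The following hold uniformly over admissible areas.*

(a) $A_0-C\beta^2\le|B'|\le|B|+\frac1m\sum_je_j\le|B|+CL\beta^{\bar s}$.

(b) $\Pr[X\in B',\ X\notin E']=o(1)$.

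(c) *$w'_j\ge w_0$ for all $j$, and the vectors $a',b'$ form a regular family.*

(d) *$\#\{j:e_j>\delta\}\le Cl\,\big(\delta^{-1}\log(2/\delta)\big)^\theta$ for all $0<\delta\le1$.*

*Proof.* Part (a) follows from (2), Lemma A.1 and Lemma 4.1. Since $|B|\le A_0$, part (a) and Lemma A.1 give $P(B')\le1-\alpha+o(1)$. Together with (2) this proves (b). The bound $w'_j\ge w_0$ also follows from (2).

For the rest we compare $B'$ with $B^K$. Let $K_0\le K\le K'\le\min(2K,L)$. By (F1) and Lemma A.1 we have $|B^K|\ge A_0-Ce^{-cK^2}$. Since $B^K\subseteq B^{K'}\subseteq B'$,
$$|B^{K'}|-|B^K|\le\Delta:=Ce^{-cK^2}+CL\beta^{\bar s}.$$

The difference between the upper end points of $B^{K'}$ and $B^K$, as a function of $t_j$, takes values in $[0,3K]$ and is $\bar s$-Hölder with constant $3K$. Let $M$ be its maximum. The difference is at least $M/2$ within distance $r=(M/6K)^{1/\bar s}\le1$ of a maximizing position, and hence on at least $rm$ positions. Thus $rM/2\le\Delta$, which gives $M\le CK\Delta^{\bar s/(1+\bar s)}$. The same holds for lower end points.

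Summing over $K,2K,4K,\dots$ up to $L$, we find that corresponding end points of $B^K$ and $B'$ differ by at most $Ce^{-cK}+\beta^c$. This implies the following.

$(\ast)$ For each $\delta\in(0,1]$ there is $K\in[K_0,L]$ with $K\le C\log(2/\delta)$ such that the end points of $B^K$ are within $\delta/4$ of those of $B'$.

Indeed, if $\delta\ge8\beta^c$, take $K=\min\{L,C_1\log(2/\delta)\}$ with $C_1$ large. Otherwise take $K=L$, which is then at most $C\log(2/\delta)$.

With $\delta=1$, statement $(\ast)$ shows that $a'$ and $b'$ are bounded. With $\delta=|t_i-t_j|$ it gives $|b'_i-b'_j|\le\delta/2+C\delta^{\bar s}\log(2/\delta)$, and likewise for $a'$. This proves (c).

Finally, if $e_j>\delta$ and $K$ is as in $(\ast)$, then $B^K_j\setminus B_j$ is longer than $\delta/2$. Lemma 4.1 applied to $E_K$ proves (d). ∎

### A.4 Proof of Theorem 4.1

Let $X$ be smooth, take $s>1$ as in Definition 3.4, and keep the notation of Sec. A.3. Note that $\theta<1$. We first show that inliers can follow any regular path through $B'$.

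**Lemma A.3.** *Fix a regular family and $\delta\in(0,w_0]$. There is $c_\delta>0$ such that, for all small enough $\beta$, every member $\gamma$ of the family with $\gamma_j\in B'_j$ for all $j$ satisfies*
$$\Pr\Big[X\in E',\ \max_j|X_j-\gamma_j|\le\delta\Big]\ge c_\delta.$$

*Proof.* Move each $\gamma_j$ to the nearest point of $[a'_j+\delta/2,\,b'_j-\delta/2]$. Interpolate linearly, and extend as a constant on $[0,t_1]$, to get a curve $\tilde\gamma$. Every curve within $\delta/2$ of $\tilde\gamma$ lies in $B'$ and is within $\delta$ of $\gamma$ on the grid.

By Lemma A.2(c) and the Arzelà–Ascoli theorem, all the curves $\tilde\gamma$ lie in one compact subset of $C[0,1]$. Cover it by finitely many open balls of radius $\delta/4$. Each of them has positive probability, and the ball of radius $\delta/2$ around $\tilde\gamma$ contains one of them. This proves the bound with $X\in B'$ in place of $X\in E'$. Lemma A.2(b) completes the proof. ∎

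Next we sweep $B'$ with inliers. A fixed share of the sweeping is done by the law of $X$ itself, which brings the usage into the estimate.

**Lemma A.4.** $\displaystyle\sum_j\frac{e_j}{w'_j}\le l\,\big(1-c\,(1-U(B))+o(1)\big).$

*Proof.* Let $p=\Pr[X\in E']$, and let $f_j$ be the density of the measure $\Pr[X_j\in\cdot\,,\,X\in E']$. It is supported on $B'_j$ and bounded by $\Lambda$. Choose a constant $\kappa>0$ with $\kappa\Lambda\le1/(2w'_j)$ for all $j$. Define
$$g_j=\frac1{w'_j}-\kappa f_j\quad\text{on }B'_j,$$
and $g_j=0$ elsewhere. Then $c\le g_j\le C$ on $B'_j$, and $\int g_j=1-\kappa p$ for every $j$.

Let $G_j(y)=\int_{-\infty}^yg_j$. For $v\in[0,1-\kappa p]$ let $\gamma^v_j$ be the unique point of $B'_j$ with $G_j(\gamma^v_j)=v$.

We check that the vectors $\gamma^v$ form a regular family. For every $\varepsilon>0$,
$$\sup_y|G_i(y)-G_j(y)|\le C\big(|a'_i-a'_j|+|b'_i-b'_j|\big)+\kappa\big(2\Lambda\varepsilon+\Pr[|X_i-X_j|>\varepsilon]\big).$$
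So the left side tends to zero with $|t_i-t_j|$, uniformly. Let $y$ be the point of $B'_j$ nearest to $\gamma^v_i$. Then $|y-\gamma^v_i|\le|a'_i-a'_j|+|b'_i-b'_j|$ and $G_j(y)=G_j(\gamma^v_i)$. As $g_j\ge c$ on $B'_j$, we get $|y-\gamma^v_j|\le C\sup|G_i-G_j|$. Regularity follows.

Fix a small $\delta>0$. By Lemma A.3, for small $\beta$ every $\gamma^v$ is within $\delta$ of an inlier. Hence for each $v$ at most $l$ positions have $\operatorname{dist}(\gamma^v_j,B_j)>\delta$. Integrating over $v$ gives
$$\sum_j\int_{\{y:\ \operatorname{dist}(y,B_j)>\delta\}}g_j\le(1-\kappa p)\,l.$$

The part of $B'_j\setminus B_j$ within $\delta$ of $B_j$ has length at most $\min(e_j,2\delta)$. By Lemma A.2(d),
$$\sum_j\min(e_j,2\delta)\le Cl\int_0^{2\delta}\big(u^{-1}\log(2/u)\big)^\theta\,du.$$
The integral tends to zero with $\delta$, because $\theta<1$. Letting first $\beta\to0$ and then $\delta\to0$, we obtain
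$$\sum_j\int_{B'_j\setminus B_j}g_j\le(1-\kappa p)\,l+o(l).$$

Write $V=V(X\mid B)$. The left side equals $\sum_je_j/w'_j-\kappa\,\mathbb E[V;\,X\in E']$. Therefore
$$\sum_j\frac{e_j}{w'_j}\le l-\kappa\,\mathbb E[l-V;\,X\in E']+o(l).$$
By (2), the last expectation is at least $(1-\alpha)(1-U(B))\,l-\beta^2l$. ∎

It remains to compare $w^*=\max_jw'_j$ with the widths of $B^0$.

**Lemma A.5.** $w^*\le W_l+o(1)$.

*Proof.* Let $\bar B=\frac12(B'+B^0)$. Lemma A.2(a) gives $|\bar B|\le A_0+o(1)$, so $P(\bar B)\le1-\alpha+o(1)$ by Lemma A.1.

Let $\sigma^2=\max_t\operatorname{Var}X(t)$ and $d(x)=\max_j\operatorname{dist}(x_j,B^0_j)$. The vector $(X_j)_j$ has the law of $Q\xi$, where $\xi$ is standard normal in $\mathbb R^m$ and the rows of $Q$ have norm at most $\sigma$. If $Qy\in B'$ and $Qz\in B^0$, then $Q\frac{y+z}2\in\bar B$ and $d(Qy)\le\sigma|y-z|$. The standard normal density satisfies
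$$\varphi(y)\varphi(z)=\varphi\Big(\frac{y+z}2\Big)^2e^{-|y-z|^2/4}.$$
Hence (F4) gives
$$P(\bar B)^2\ge P(B^0)\;\mathbb E\big[e^{d(X)^2/(4\sigma^2)};\ X\in B'\big].$$
Both $P(B^0)$ and $P(B')$ are at least $1-\alpha-o(1)$. It follows that $\mathbb E[d(X)^2;\,X\in B']=o(1)$.

Fix $\delta\in(0,w_0]$. If $d(a')\ge2\delta$ or $d(b')\ge2\delta$, then Lemma A.3 with $\gamma=a'$ or $\gamma=b'$ makes this expectation at least $c_\delta\delta^2$. Thus $d(a')$ and $d(b')$ are $o(1)$. Uniformly in $j$, the width of $B^0_j$ is therefore at least $w'_j-o(1)$.

Take $l$ consecutive positions that include a maximizer of $w'$. By Lemma A.2(c), all of them have $w'_j\ge w^*-o(1)$. The lemma follows. ∎

We can now prove the theorem. Since $w_0\le w^*\le C$, Lemmas A.2(a) and A.4 give
$$|B|\ \ge\ A_0-C\beta^2-\frac{w^*}m\sum_j\frac{e_j}{w'_j}\ \ge\ A_0-\beta w^*+c\beta\,(1-U(B))-o(\beta).$$
Applied to the deletion area, this shows $W_l\le C$. Combined with Lemma A.5 it gives (1). The remaining statements follow from (1), since $A_l\le A_0-\beta W_l$ and $W_l\ge w_0$. ∎

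### A.5 Proof of Theorem 4.2

Let $X$ be $H$-rough. We first show that its highest values relative to an arbitrary boundary do not cluster.

**Lemma A.6.** *Let $S$ be a set of more than $l$ positions, and let $b_j$, $j\in S$, be real numbers. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values of $Y_j=X_j-b_j$, $j\in S$. For integers $1\le r\le l$ and all $\eta>0$,*
$$\Pr\big[Y_{(l+1-r)}-Y_{(l+1)}\le\eta\big]\le C\,(l/r)^2\big(\eta\,\beta^{-H}\sqrt L+\beta\big).$$

*Proof.* Let $T$ be the set of positions of the $l+1$ largest values, with ties broken by index. Call an ordered pair $i\ne j$ in $T$ *close* if $|Y_i-Y_j|\le\eta$. On the event in the lemma there are at least $r^2$ close pairs. At most $2(l+1)\beta^2m\le4\beta l^2$ pairs in $T$ have $|t_i-t_j|<\beta^2$. We bound the expected number of the other close pairs.

For a dyadic interval $J$, apply (F3) with $\psi_J$, and let $\zeta_J=Z\|\psi_J\|_{\mathcal H}$ be the standardized coefficient. Let $\mathcal G$ be the event that $|\zeta_J|\le3\sqrt L$ for all dyadic $J$ longer than $\beta^2/4$. There are at most $8\beta^{-2}$ such intervals, so $\mathcal G$ fails with probability at most $\beta$.

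Fix $i,j\in S$ with $|t_i-t_j|\ge\beta^2$. Let $h$ be the power of two with $2h\le|t_i-t_j|<4h$. Let $J$ be the dyadic interval of length $h$ containing $t_j$, taken open on the left. Then $\psi_J(t_i)=0$. Let $T_J$ consist of the $l+1$ highest positions of $S$ in $J$, or all of them if there are fewer. Note that $j\in T$ implies $j\in T_J$.

Condition on the component $X^\perp$ belonging to $\psi_J$, and vary $\zeta_J$.

- The set $T_J$ does not change, because $\psi_J=1$ on $J$.
- $Y_i$ does not change and all other values are nondecreasing. So if $i\in T$ for some value of $\zeta_J$, then $i\in T$ for all smaller values.
- The condition $|Y_i-Y_j|\le\eta$ confines $\zeta_J$ to an interval of length at most $C\eta h^{-H}$.

For $\zeta\ge-3\sqrt L$ the standard normal density and distribution function satisfy $\varphi(\zeta)\le C\sqrt L\,\Phi(\zeta)$. If $i\in T$ at the value $\zeta$, then $\Phi(\zeta)\le\Pr[i\in T\mid X^\perp]$. Therefore
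$$\Pr[(i,j)\text{ is close},\ \mathcal G]\le C\eta h^{-H}\sqrt L\;\Pr[i\in T,\ j\in T_J].$$

For given $i$ and $h$, at most nine intervals $J$ occur. Since $4h>1/m$, each has $|T_J|\le\min(2l,5hm)$. Sum over $j$, then over $i$ using $|T|\le2l$, and then over $h$. The total is at most
$$C\eta\sqrt L\;l^2\sum_{h\text{ dyadic}}h^{-H}\min(1,h/\beta)\le C\eta\sqrt L\;l^2\beta^{-H},$$
where we used $0<H<1$. Markov's inequality completes the proof. ∎

**Lemma A.7.** *Fix $\varepsilon\in(0,1]$. If $\beta$ is small enough and $B$ is admissible with $U(B)\ge\varepsilon$, then*
$$A_l\le|B|-\tfrac13\,\beta^HL^{-2-8/H}.$$

*Proof.* Use the notation of Sec. A.3 with $s=H/2$. Put $\eta=\beta^H/L$ and $p=(1-\alpha)\varepsilon/8$, and write $V=V(X\mid B)$. The assumption gives
$$\Pr[\varepsilon l/2\le V\le l]\ge4p.\tag{3}$$

*Step 1: the deep notches.* Let $B''$ be $B'$ with each end point moved inward by a constant $\delta\le\min(1,w_0/4)$. Write $X=Z+X^\perp$, by (F3) with $\psi\equiv1$. Given $X^\perp$, the event $\{X\in B',\,X\notin B''\}$ confines $Z$ to a set of length at most $2\delta$. We can thus fix $\delta$ so that this event has probability at most $p/2$.

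Let $D=\{j:e_j>\delta\}$, and let $S$ be the set of the other positions. Then $|D|\le Cl$ by Lemma A.2(d), and $B_j\supseteq B''_j$ for $j\in S$. Let $V_S$ count the violations of $B$ at positions in $S$.

*Step 2: ignoring $D$ increases the coverage.* By (2) and (3), with probability at least $3p$ we have $X\in B''$ and $V\ge\varepsilon l/2$. Such a curve has all its violations in $D$. At least $r=\lceil\varepsilon l/4\rceil$ of them are on the same side of their intervals. Replacing $(X,B)$ by $(-X,-B)$ if necessary, we may assume that with probability at least $3p/2$ this is the upper side.

Apply Lemma A.6 to $S$ and the upper end points $b_j$. Its bound is $o(1)$. Hence, with probability at least $p$, all of the following hold:

- $V_S=0$, and $X_j>b_j$ for at least $r$ positions $j\in D$;
- $Y_{(l+1-r)}-Y_{(l+1)}>\eta$;
- $|Z|\le C$.

For such an outcome consider the shifted curves $X+u$ with
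$$-Y_{(l+1-r)}<u\le-Y_{(l+1)}.$$
These shifts are positive. They create no lower violation in $S$ and keep the upper violations in $D$. They produce between $l+1-r$ and $l$ upper violations in $S$. So the shifted curve has $V_S\le l<V$.

The shifts are also bounded. Since $|B|\le A_0$, at least $m/2-|D|>l$ positions of $S$ have width at most $2A_0$. At these positions $Y_j\ge-2A_0$, so $u\le2A_0$.

Thus, with probability at least $p$, the component $X^\perp$ admits an interval of values of $Z$ that has length $\eta$, lies in a fixed bounded set, and gives $V_S\le l<V$. The density of $Z$ is bounded below on that set. As $V\le l$ implies $V_S\le l$, we conclude that
$$\Pr[V_S\le l]\ge1-\alpha+c\eta.\tag{4}$$

*Step 3: trading coverage for width.* Put $h=L^{-2/s}$, $\psi=\psi_{[0,h]}$ and $\tau=\eta h/L$. Define
$$\tilde B_j=\begin{cases}[-L,L]&\text{if }j\in D,\\ [a_j,\ b_j-\tau\psi(t_j)]&\text{if }j\in S.\end{cases}$$
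The intervals are nonempty because $B_j\supseteq B''_j$ for $j\in S$ and $\tau\to0$.

Now decompose $X=Z\psi+X^\perp$ with this $\psi$. Let $N(z)$ be the number of violations of $B$ in $S$ by the curve $z\psi+X^\perp$, not counting lower violations at positions with $t_j\le2h$. Since $\psi\ge0$ vanishes beyond $2h$, the function $N$ is nondecreasing.

Suppose that $\|X\|_s\le L$ and $V_S\le l<V(X\mid\tilde B)$. Then $\tilde B$ is not violated in $D$. So some $j\in S$ with $t_j\le2h$ has
$$X_j>b_j-\tau\ge b'_j-\delta-\tau.$$
On $[0,2h]$ both $X$ and $b'$ vary by at most $L(2h)^s=o(1)$. Every $i\in S$ with $t_i\le2h$ therefore satisfies
$$X_i\ge b'_i-\delta-o(1)\ge a'_i+\delta\ge a_i.$$
Hence there are no lower violations at these positions, and $N(Z)\le l<N(Z+\tau)$.

Given $X^\perp$, the last condition confines $Z$ to an interval of length $\tau$. Its probability is at most $C\tau h^{-H}\le C\eta/L$. By (2) and (4),
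$$\Pr[V(X\mid\tilde B)\le l]\ge1-\alpha+c\eta-C\eta/L-\beta^2\ge1-\alpha.$$
So $\tilde B$ is feasible. At least $hm-1-|D|\ge hm/2$ positions of $S$ have $\psi(t_j)=1$, and so
$$|\tilde B|\le|B|+CL\beta-\tau h/2.$$
Finally, $\tau h=\beta^HL^{-2-8/H}$ and $L\beta=o(\tau h)$. ∎

By Lemma A.7, an optimal area has $U(B)<\varepsilon$ once $\beta$ is small. This proves $U(B)\to0$. The same lemma applied to the deletion area gives
$$A_0-A_l\ge\tfrac13\,\beta^HL^{-2-8/H}.$$
Lemma A.2(a) applied to an optimal area gives $A_0-A_l\le CL\beta^s$ for every fixed $s<H$. Together these bounds prove Theorem 4.2. ∎

### A.6 Proofs of the corollaries

*Corollary 4.1.* Let $O\le r$ be the number of positions of the block that $X$ already violates. The modified vector has $V+r-O\ge V$ violations, so it can be an inlier only if $X$ is. On $\{V\le l\}$,
$$\mathbb E[O\mid X]\le\frac{lr}{m-r+1}=o(l).$$
If $X$ is smooth, Theorem 4.1 and Markov's inequality show that $(l-V+O)/l\to0$ in probability, conditionally on $V\le l$. Since $r\ge\varepsilon l$, the modified vector is an inlier with probability $o(1)$.

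If $X$ is rough, Theorem 4.2 gives $\Pr[V\le\varepsilon l]\ge1-\alpha-o(1)$. On that event $V+r\le l$. ∎

*Corollary 4.2.* By (2), each $B'_j$ has marginal probability above $1/2$, so it contains $0$. Fix a small $\delta>0$. Theorem 4.1 gives $\Pr[V<(1-\delta)l]=o(1)$. By Lemma A.3 with $\gamma=0$, there is then a curve with $\max_j|x_j|\le\delta$ and at least $(1-\delta)l$ violations. Each interval it violates lies in $(-\infty,\delta)$ or in $(-\delta,\infty)$, and so has marginal probability at most $\frac12+\Lambda\delta$. Let $\delta\to0$. ∎

*Corollary 4.3.* We may assume $\varepsilon<2$. The moment condition gives a mean-square derivative with $\mathbb E(X'(t)-X'(t'))^2\le C|t-t'|^\varepsilon$. By Kolmogorov's criterion, $\|X\|_s<\infty$ almost surely for $1<s<1+\varepsilon/2$.

Suppose that the support of $X$ is not all of $C[0,1]$. By (F2) and the Hahn–Banach theorem, some nonzero finite signed measure $\mu$ on $[0,1]$ has $\int X\,d\mu=0$ almost surely. Then $\int|\hat\mu|^2f=0$. The entire function $\hat\mu$ thus vanishes on a real set of positive measure, which forces $\mu=0$. This contradiction shows that $X$ is smooth. The argument covers the Matérn case $\nu>1$.

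For $0<\nu<1$,
$$\mathbb E(X(t+h)-X(t))^2=2\int(1-\cos h\xi)f(\xi)\,d\xi\le Ch^{2\nu}.$$
The squared Cameron–Martin norm of the process on $\mathbb R$ is a constant multiple of $\int|\hat\psi|^2/f$, and restriction to $[0,1]$ does not increase it. For a fixed $C^\infty$ bump rescaled to length $h\le1$, this integral is at most $Ch^{-2\nu}$. Hence $X$ is $\nu$-rough. Theorems 4.1 and 4.2 now give the two limits. ∎
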